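# The Exact Throughput Set of Two Half-Duplex Random Access Relays with Capture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buffered relays that share a random access channel form interacting queues, and their throughput is usually bounded, approximated or simulated. We consider saturated users with fixed transmission probabilities, a memoryless channel, and half-duplex relays that store at most one packet per slot, as they do when their SINR threshold is at least one. Storing decisions do not depend on the queues. Each relay transmits with a probability that is an arbitrary function of its own queue size.

For any number of relays we prove a relative entropy identity. It confines the stationary law of the set of transmitting relays to an explicit convex set that depends only on the channel. For two relays, under a positivity condition that holds for Rayleigh fading, this gives the exact answer: the throughput vectors of all stable access rules fill a line segment, except possibly for one endpoint. The endpoints, immediate forwarding and the saturation limit, are explicit, and constant transmission probabilities attain every achievable point. We also determine the order of the queue variance needed to approach the saturation limit. An example shows that these two extreme modes of operation no longer suffice for three relays.

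## I. Introduction

A relay in a random access network stores packets that missed the destination and contends for the channel to forward them. Its designer has to decide how aggressively it should transmit. With one relay and saturated users, all stabilizing transmission probabilities give the same throughput [2]. With two relays, the throughput depends on how often both transmit together, and hence on the joint law of two coupled queues.

This paper determines which throughputs can be obtained, over all rules based on a relay's own queue, without computing that joint law.

### A. Related Work

Papadimitriou, Pappas, Traganitis and Angelakis [1] introduced the two-relay system studied here. For the collision channel they apply the dominant systems of [3], and give upper and lower throughput bounds whose ratio is $(1-q_{R_1})(1-q_{R_2})$. For Multi-Packet Reception (MPR) they regard the analysis as intractable and use simulation. They find that the second relay is most useful for SINR thresholds above one, a regime covered below.

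Dimitriou and Pappas [4] treat two relays that use a channel separate from that of the users. They obtain the queue length generating function from a boundary value problem. Saxena, Dimitriou and Kapodistria [5] solve a two-relay collision model with shortest-queue routing. These works evaluate a given protocol, and they rely on the queues forming a piecewise homogeneous random walk. That property is lost under general queue-dependent access, a form of control studied for example in [8].

For single-hop ALOHA, Anantharam [6] determined the stability region for a particular arrival law through a correlation inequality. Bordenave, McDonald and Proutière [7] justified the independence approximation in the limit of many users.

Our proof draws on two existing ideas. Separating the packets that move in a slot from those that stay is the device used by Henderson and Taylor [9], and by Boucherie and van Dijk [10], to obtain product forms. We apply it to systems that in general have no product form. Taking the logarithm of the stationary law as a test function is standard in the study of entropy production [11], and entropy arguments for discrete queues appear in [12]. To our knowledge, the identity and the throughput characterization below are new.

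### B. Contribution

All results assume saturated users, a memoryless channel, half-duplex relays that store at most one packet per slot, and storing decisions that ignore the queues.

1. For any number of relays and any stable rules based on the relays' own queues, the law of the transmitting set satisfies an entropy identity (Theorem 1). This gives a finite convex program that bounds the throughput of all such rules. For channels with Dobrushin coefficient below one, it also bounds the error of the independence approximation (Corollary 2).
2. For two relays on a nondegenerate channel (Definition 2), we find the exact set of achievable throughput vectors (Theorem 2). The supremum of any weighted throughput is the larger of two explicit numbers. Adapting to one's own queue size gains no throughput over constant probabilities.
3. In the same setting, when the two extreme laws differ, coming within a small distance $\lambda$ of the saturation limit requires queue variance of order $1/\lambda$, and this order is attained (Theorem 3).

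Section II sets up the model, Section III contains the analysis, Section IV evaluates a two-cluster example, and Section V concludes.

## II. System Model

### A. Network Model

There are $N$ saturated users, $K$ relays and one destination. Time is slotted, and acknowledgements are immediate and reliable. Each user transmits with a fixed probability, independently of everything else.

Let $Q=(Q_1,\dots,Q_K)$ be the relay queue sizes at the start of a slot. An *access rule* is a family of functions
$$q_k:\{0,1,2,\dots\}\to[0,1],\qquad q_k(0)=0 .$$
Given the past, the relays transmit independently, relay $k$ with probability $q_k(Q_k)$. No monotonicity is assumed. The rule is *constant* if $q_k(n)$ is the same for all $n\ge1$, as in [1]. A relay can keep its queue within a buffer of size $B$ by taking $q_k(B)=1$.

Let $T\in\{0,1\}^K$ indicate the transmitting relays, and put $W=Q-T$. Set $V_k=1$ if relay $k$ transmits and has to keep its packet, or if it is silent and stores a new packet. Otherwise set $V_k=0$. The queue vectors in the present and the next slot are
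$$Q=W+T,\qquad Q^+=W+V. \tag{1}$$

### B. Physical Layer Model

Equation (1) uses two assumptions: a transmitting relay cannot receive, and a silent relay stores at most one packet per slot. The second holds whenever the relays have positive noise power and SINR threshold $\gamma\ge1$, since two signals cannot then both reach the threshold. The destination may have any MPR capability.

Fading is independent and identically distributed over slots. When several relays decode the same packet, the decision on who stores it does not depend on the queues or on earlier slots. Both the fair coin of [1] and its "Simple" strategy, in which each relay forwards its own copy, are allowed.

Averaging over the users' transmissions, the fading and the storing decision gives a stochastic matrix $P$ on $\{0,1\}^K$ with
$$\Pr(V=v\mid T=t,\ Q,\ \text{past})=P(t,v). \tag{2}$$
We call $P$ the *channel*. The analysis applies to any stochastic matrix, and assumes no symmetry among users or relays.

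Let $b_i(t)\in[0,1]$ be the probability, given $T=t$, that user $i$ sends a packet which the destination decodes or some relay stores.

### C. Queue Stability

**Definition 1.** An access rule is *stable* if the Markov chain $Q$ has a stationary distribution $\pi$. The law $\mu$ of $T$ under such a $\pi$ is an *attempt law*. We write $\mathcal M$ for the set of attempt laws of all stable rules.

If the queues are stable or substable in the sense used in [1], their time-averaged laws are tight, so a stationary distribution exists. Our converse results therefore cover those notions.

As in [1], the throughput of a user is the rate at which packets leave it:
$$\theta_i(\mu)=\sum_t\mu(t)\,b_i(t). \tag{3}$$
Since (3) is linear in $\mu$, it is enough to determine $\mathcal M$.

## III. Analysis

### A. Flow Balance and an Entropy Identity

Logarithms are natural, and $D(\cdot\|\cdot)$ denotes relative entropy. Define
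$$d_k(t)=\sum_vP(t,v)(v_k-t_k),\qquad \Phi(\mu)=\sum_{t,v}\mu(t)P(t,v)\log\frac{\mu(v)}{\mu(t)} .$$
Terms with $\mu(t)P(t,v)=0$ are omitted, and $\log0=-\infty$. Since $x\log(x/y)$ is jointly convex, $\Phi$ is concave. Both $d_k$ and $\Phi$ are determined by the channel alone.

**Theorem 1.** *Consider any number of relays, any channel and any stable rule in stationarity. Let $\mu$ be the attempt law and $f_t$ the conditional law of $W$ given $T=t$. Then*
$$\sum_t\mu(t)d_k(t)=0,\qquad k=1,\dots,K. \tag{4}$$
*Moreover, $\mu(v)>0$ whenever $\mu(t)P(t,v)>0$ for some $t$, and*
$$\Phi(\mu)=\sum_{t,v}\mu(t)P(t,v)\,D(f_t\,\|\,f_v)\ \ge\ 0. \tag{5}$$

No moment or entropy condition on $\pi$ is needed.

*Proof.* **Step 1: level crossing.** Because $T_k$ and $V_k$ are binary, (1) gives
$$\Pr(Q_k>n)=\Pr(W_k>n)+\Pr(W_k=n,\,T_k=1),$$
$$\Pr(Q_k^+>n)=\Pr(W_k>n)+\Pr(W_k=n,\,V_k=1).$$
The left sides agree by stationarity. Hence $(W_k,T_k)$ and $(W_k,V_k)$ have the same law, and so do $(Q_k,T_k)$ and $(Q_k^+,V_k)$. In particular $E[T_k]=E[V_k]$, which is (4).

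**Step 2: the access rule cancels.** Put $A_k(1|n)=q_k(n)$, $A_k(0|n)=1-q_k(n)$ and $A(t|x)=\prod_kA_k(t_k|x_k)$. The variable $\log A_k(T_k|Q_k)$ is nonpositive and has mean at least $-\log2$. By Step 1, $\log A_k(V_k|Q_k^+)$ has the same law. Summing over $k$, we find that $A(V|Q^+)>0$ almost surely and
$$E\log A(V|Q^+)=E\log A(T|Q)>-\infty. \tag{6}$$

**Step 3: a pathwise identity.** For all $w$ and $t$,
$$\Pr(W=w,\,T=t)=\pi(w+t)\,A(t|w+t). \tag{7}$$
Evaluate (7) at $(w,t)=(W,V)$. The right side is $\pi(Q^+)A(V|Q^+)$, which is almost surely positive. Thus $\mu(V)>0$ and $f_V(W)>0$ almost surely, which proves the statement about the support. Evaluating (7) also at $(W,T)$ and dividing, we get
$$\log\frac{\pi(Q^+)}{\pi(Q)}=\log\frac{f_V(W)}{f_T(W)}+\log\frac{\mu(V)}{\mu(T)}-\log\frac{A(V|Q^+)}{A(T|Q)}. \tag{8}$$

**Step 4: expectations.** By (2), the law of $W$ given $(T,V)$ is $f_T$. Therefore $E[f_V(W)/f_T(W)]\le1$. The first term on the right of (8) thus has an integrable positive part, and its expectation is minus the sum in (5). The second term is bounded and has mean $\Phi(\mu)$. The third is integrable and has mean zero by (6). So the left side of (8) has an integrable positive part.

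The variables $X=\log\pi(Q)$ and $Y=\log\pi(Q^+)$ have the same law. Hence $\Pr(X\le s<Y)=\Pr(Y\le s<X)$ for every real $s$. Integrating over $s$ gives $E[(Y-X)^+]=E[(X-Y)^+]$. The left side of (8) is therefore integrable with mean zero, and (5) follows. ∎

**Corollary 1.** *Let $P$ be irreducible and $\mu\in\mathcal M$. Then $\mu$ is strictly positive. If $\Phi(\mu)=0$, then $\mu P=\mu$.*

*Proof.* By Theorem 1 the support of $\mu$ is closed under $P$, so it is all of $\{0,1\}^K$. If $\Phi(\mu)=0$, then (5) gives $f_t=f_v$ whenever $P(t,v)>0$. All the $f_t$ are then equal, and $W$ is independent of $(T,V)$. With $z^x=\prod_kz_k^{x_k}$, stationarity and (1) give
$$E[z^W]\,E[z^T]=E[z^W]\,E[z^V],\qquad z\in(0,1]^K.$$
Hence $T$ and $V$ have the same law. ∎

### B. Throughput Bounds for Any Number of Relays

The Dobrushin coefficient of the channel is
$$\eta=\tfrac12\max_{t,t'}\sum_v|P(t,v)-P(t',v)|.$$
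We use the inequality of Cohen et al. [13]: for all probability vectors $\mu,\rho$ with $\rho$ positive, $D(\mu P\|\rho P)\le\eta\,D(\mu\|\rho)$. For $s>0$, the Rényi divergence of order $1+s$ is $D_{1+s}(m\|\rho)=s^{-1}\log\sum_tm(t)^{1+s}\rho(t)^{-s}$.

**Corollary 2.** *Let $K$ be arbitrary.*

*(a) For any weights $\omega_i$, the value of $\sum_i\omega_i\theta_i$ under any stable rule is at most the value of the convex program*
$$\max\Big\{\sum_i\omega_i\theta_i(\mu):\ \mu\text{ is a law on }\{0,1\}^K\text{ satisfying (4) and }\Phi(\mu)\ge0\Big\}. \tag{9}$$
*If the channel and the objective are invariant under permutations of the relays, (9) reduces to $K+1$ variables. The bound still covers relays that use different rules.*

*(b) If $\eta<1$, then for every $\mu\in\mathcal M$ and every strictly positive product law $\rho$,*
$$D(\mu\|\rho)\le\frac{1+\eta}{1-\eta}\;D_{2/(1-\eta)}(\rho P\,\|\,\rho). \tag{10}$$

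*Proof.* The bound in (a) is Theorem 1. In the symmetric case, averaging a feasible $\mu$ over permutations preserves the objective and, by concavity, feasibility. An exchangeable law is determined by the law of $\sum_kT_k$.

For (b), $\log\rho(t)$ is affine in $t$, so (4) gives $\sum_t(\mu P-\mu)(t)\log\rho(t)=0$. Consequently
$$\Phi(\mu)=D(\mu P\|\rho)-D(\mu P\|\mu)-D(\mu\|\rho), \tag{11}$$
and (5) implies $D(\mu\|\rho)\le D(\mu P\|\rho)$. By Jensen's inequality, for $s>0$,
$$\sum_t(\mu P)(t)\log\frac{(\rho P)(t)}{\rho(t)}\le\frac1sD(\mu P\|\rho P)+D_{1+s}(\rho P\|\rho).$$
Adding $D(\mu P\|\rho P)$ to both sides and using the contraction inequality, we obtain
$$D(\mu\|\rho)\le(1+1/s)\,\eta\,D(\mu\|\rho)+D_{1+s}(\rho P\|\rho).$$
Take $s=(1+\eta)/(1-\eta)$. ∎

Pinsker's inequality gives $|\theta_i(\mu)-\theta_i(\rho)|\le\sqrt{D(\mu\|\rho)/2}$. Thus (10) bounds the error made by treating the relays as independent. The bound comes from a calculation on a single slot, and it does not deteriorate as the queues approach instability.

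### C. The Throughput Set of Two Relays

From now on $K=2$, and $j$ denotes the relay other than $k$.

**Definition 2.** The channel is *nondegenerate* if $P(t,v)>0$ whenever $t$ and $v$ differ in exactly one coordinate.

Such a channel is irreducible. The MPR model of [1] is nondegenerate when the links have independent Rayleigh fading, the noise is positive, $\gamma\ge1$, and the users' probabilities lie in $(0,1)$. Indeed, whatever the other relay does, a relay has a positive probability of being the only one to store a packet, or the only one to deliver one. The pure collision channel is degenerate.

Let $a_k(r)$ be the probability that relay $k$, when silent, stores a packet while relay $j$ transmits with probability $r$. Let $s_k(r)$ be the corresponding probability that relay $k$, when transmitting, is relieved of its packet. Both are affine and strictly positive on $[0,1]$. If the relays transmit independently with probabilities $r=(r_1,r_2)$, the mean increment of $Q_k$ is
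$$\Delta_k(r)=(1-r_k)\,a_k(r_j)-r_k\,s_k(r_j). \tag{12}$$

Two laws on $\{0,1\}^2$ will describe the answer.

*Immediate forwarding.* Let $\mu^*$ be the stationary law of the $4\times4$ matrix $P$. If every nonempty relay transmits and the queues start empty, then $Q=T$ and $Q^+=V$ in every slot. So $\mu^*\in\mathcal M$.

*Saturation.* A product law with means $p_1,p_2$ satisfies (4) exactly when $\Delta_1(p)=\Delta_2(p)=0$. These are the probabilities at which two relays that never empty have zero drift. Any solution lies in $(0,1)^2$. In terms of the odds $u_k=p_k/(1-p_k)$, the equations read
$$u_k=\frac{a_k(1)\,u_j+a_k(0)}{s_k(1)\,u_j+s_k(0)},\qquad k=1,2. \tag{13}$$
Eliminating $u_2$, they say that $(u_1,1)^{\mathsf T}$ is a positive eigenvector of the positive matrix
$$\begin{pmatrix}a_1(1)&a_1(0)\\ s_1(1)&s_1(0)\end{pmatrix}\begin{pmatrix}a_2(1)&a_2(0)\\ s_2(1)&s_2(0)\end{pmatrix}.$$
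By the Perron–Frobenius theorem there is exactly one solution, and it is found from a quadratic equation. We denote this product law by $\nu$ and its means by $p_1,p_2$.

Put $\mu_\lambda=(1-\lambda)\nu+\lambda\mu^*$.

**Theorem 2.** *For two relays on a nondegenerate channel,*
$$\mathcal M=\{\mu_\lambda:\ 0<\lambda\le1\}. \tag{14}$$
*Every law in this set is attained by a stable constant rule*
$$q_k(n)=p_k+\varepsilon(1-p_k),\qquad n\ge1, \tag{15}$$
*for some $\varepsilon\in(0,1]$. Consequently, the throughput vectors of all stable rules are exactly*
$$(1-\lambda)\,\theta(\nu)+\lambda\,\theta(\mu^*),\qquad 0<\lambda\le1,$$
*and for any weights $\omega_i$,*
$$\sup_{\text{stable rules}}\ \sum_i\omega_i\theta_i=\max\Big\{\sum_i\omega_i\theta_i(\nu),\ \sum_i\omega_i\theta_i(\mu^*)\Big\}. \tag{16}$$

We prove the inclusion "$\subseteq$" in (14) here, and achievability in the next subsection.

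*Proof of the converse.* Let $\mathcal L$ be the set of real vectors on $\{0,1\}^2$ that sum to one and satisfy (4). It contains $\nu$ and $\mu^*$. It is defined by three linear equations in $\mathbb R^4$, so its dimension is at least one.

For $\mu\in\mathcal L$, the vector $\mu P-\mu$ has zero sum and zero one-dimensional marginals. Hence
$$(\mu P-\mu)(t)=\delta(\mu)\,(-1)^{t_1+t_2}$$
for an affine function $\delta$ on $\mathcal L$. If $\delta(\mu)=\delta(\tilde\mu)$, then $\mu-\tilde\mu$ is a $P$-invariant vector with zero sum, and irreducibility forces $\mu=\tilde\mu$. So $\delta$ is injective, $\mathcal L$ is a line, and $\delta$ vanishes only at $\mu^*$.

Let $\mathcal L_+$ be the open interval of strictly positive vectors in $\mathcal L$. By (4) and Corollary 1, $\mathcal M\subseteq\mathcal L_+$. On $\mathcal L_+$,
$$\Phi(\mu)=\sum_t(\mu P-\mu)(t)\log\mu(t)=\delta(\mu)\,L(\mu),\qquad L(\mu)=\log\frac{\mu(00)\,\mu(11)}{\mu(10)\,\mu(01)}. \tag{17}$$
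Now $L(\mu)=0$ exactly when $\mu$ is a product law, that is, when $\mu=\nu$. The only zeros of $\Phi$ on $\mathcal L_+$ are therefore $\nu$ and $\mu^*$.

Suppose that $\nu\ne\mu^*$. A concave function on an interval with exactly two zeros is positive between them and negative outside. By (5), $\mathcal M$ lies in the closed segment from $\nu$ to $\mu^*$. Since $\Phi(\nu)=0$ and $\nu P\neq\nu$, Corollary 1 excludes $\nu$.

Suppose instead that $\nu=\mu^*$, and let $\mu\in\mathcal M$. Then $D(\mu P\|\nu)=D(\mu P\|\nu P)\le D(\mu\|\nu)$. Identity (11), whose derivation did not use $\eta<1$, gives $\Phi(\mu)\le0$. Hence $\Phi(\mu)=0$ and $\mu=\mu^*$. ∎

### D. Achievability with Constant Probabilities

We first find coordinates in which each drift has a definite sign. The stability argument that follows is of the usual kind for random walks in the quarter plane [14]. We give it in full because we need uniformity in $\varepsilon$.

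**Lemma 1.** *For two relays on a nondegenerate channel there are numbers $\alpha_k>0$ and $c_k\in(-1,1)$, and strictly positive affine functions $g_k$ on $[0,1]$, with the following property. The linear forms $\ell_k(x)=\alpha_kx_k+c_k\alpha_jx_j$ satisfy, under every access rule,*
$$E[\ell_k(Q^+)-\ell_k(Q)\mid Q]=-\big(q_k(Q_k)-p_k\big)\,g_k\big(q_j(Q_j)\big). \tag{18}$$

*Proof.* The functions $\Delta_1,\Delta_2$ are affine in each variable and vanish at $p$. Also $\partial_j\Delta_j=-(a_j+s_j)(r_k)<0$. Put $\beta_k=-\partial_j\Delta_k(p)/\partial_j\Delta_j(p)$. Then $\Delta_k+\beta_k\Delta_j$ vanishes on the line $r_k=p_k$, so
$$\Delta_k(r)+\beta_k\Delta_j(r)=-(r_k-p_k)\,\tilde g_k(r_j) \tag{19}$$
with $\tilde g_k$ affine.

Fix $r_j\in\{0,1\}$. By (12), $\beta_k\Delta_j$ has constant sign as $r_k$ ranges over $[0,1]$. If it is nonnegative, evaluate (19) at $r_k=0$, where $\Delta_k>0$. If it is negative, evaluate (19) at $r_k=1$, where $\Delta_k<0$. In both cases $\tilde g_k(r_j)>0$. Hence $\tilde g_k>0$ on $[0,1]$.

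Next, $\beta_1\beta_2$ is the product of the slope $dr_1/dr_2$ of the curve $\Delta_1=0$ and the slope $dr_2/dr_1$ of the curve $\Delta_2=0$, both taken at $p$. This product is unchanged in the coordinates $\log u_1,\log u_2$. By (13), the slopes in those coordinates are
$$\frac{a_k(1)u_j}{a_k(1)u_j+a_k(0)}-\frac{s_k(1)u_j}{s_k(1)u_j+s_k(0)}\in(-1,1).$$
Thus $|\beta_1\beta_2|<1$, and we can choose $\alpha_1,\alpha_2>0$ with $\alpha_k|\beta_k|<\alpha_j$ for both $k$. Take $c_k=\alpha_k\beta_k/\alpha_j$ and $g_k=\alpha_k\tilde g_k$. ∎

Write $c=\max_k|c_k|<1$, and let $0<g_-\le g_+$ be lower and upper bounds for $g_1$ and $g_2$.

*Proof of achievability in Theorem 2.* **Existence and tightness.** Fix $\varepsilon_0\in(0,1)$ and consider (15) with $\varepsilon\in[\varepsilon_0,1]$. The increments of $\ell_k(Q)$ are bounded in absolute value by a constant $b$. When $Q_k\ge1$, their mean is at most $-\varepsilon_0(1-p_k)g_-$ by (18). Using $e^y\le1+y+y^2$ for $|y|\le1$, we can choose $\tau,\kappa>0$, independent of $\varepsilon$, such that
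$$E[e^{\tau\ell_k(Q^+)}\mid Q=x]\le(1-2\kappa)\,e^{\tau\ell_k(x)}\qquad\text{if }x_k\ge1.$$
If $x_k=0$, then $\ell_j(x)=\alpha_jx_j$ and $\ell_k(x)=c_k\ell_j(x)$. The same expectation is then at most $e^{\tau b}e^{\tau c\,\ell_j(x)}$, which is at most $\kappa e^{\tau\ell_j(x)}$ for all large $x_j$. Hence $U=e^{\tau\ell_1}+e^{\tau\ell_2}$ satisfies
$$E[U(Q^+)\mid Q=x]\le(1-\kappa)\,U(x)+C$$
for all $x$, with $C$ independent of $\varepsilon\in[\varepsilon_0,1]$.

The sublevel sets of $U$ are finite, because $\max_k\ell_k(x)\ge(1-c)\max_k\alpha_kx_k$. Starting from empty queues, the mean of $U$ stays below $2+C/\kappa$. The time-averaged laws are thus tight. Any limit point is a stationary distribution $\pi^\varepsilon$ under which $E[U]\le2+C/\kappa$.

**Uniqueness and continuity.** In any nonzero state there is a positive probability that all nonempty relays transmit and that $V$ is obtained from $T$ by changing a single one to zero. The total backlog then decreases. So the empty state is reachable from every state, and $\pi^\varepsilon$ is unique.

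The family $\{\pi^\varepsilon:\varepsilon_0\le\varepsilon\le1\}$ is tight. Each balance equation has finitely many terms, with coefficients continuous in $\varepsilon$. By uniqueness, $\pi^\varepsilon$ and its attempt law $\mu^\varepsilon$ are continuous in $\varepsilon$. As $\varepsilon_0$ was arbitrary, this holds on $(0,1]$.

**The endpoints.** Uniqueness gives $\mu^1=\mu^*$. By (4), the right side of (18) has mean zero in stationarity. Separating the events $Q_k=0$ and $Q_k\ge1$ gives
$$p_k\,g_-\Pr(Q_k=0)\le\varepsilon\,g_+ .$$
Hence $q_k(Q_k)\to p_k$ in probability as $\varepsilon\to0$, and so $\mu^\varepsilon\to\nu$.

By the converse, the continuous curve $\mu^\varepsilon$ lies in the segment between $\nu$ and $\mu^*$. It therefore passes through every $\mu_\lambda$ with $0<\lambda\le1$. The statements about throughput follow from (3). ∎

**Remark 1.** With three relays it is not enough to choose, for each relay, between immediate forwarding and saturation. Consider the following channel, all of whose entries are positive. In each slot, $(V_1,V_3)$ is a fresh pair of fair bits that agree with probability $3/4$. Independently, $V_2$ agrees with $T_3$ with probability $3/4$. Flow balance makes every $T_k$ a fair bit, so a saturated relay transmits according to an independent fair coin.

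In each of the eight extreme configurations, $T_1$ is either such a coin or the previous slot's $V_1$. In both cases it is independent of $T_2$, and $\Pr(T_1=T_2=0)=1/4$.

Now let relays 2 and 3 forward immediately, and let relay 1 use a constant probability in $(1/2,1)$, which is stable. Then $T_2$ in slot $n$ is a noisy copy of $V_1$ in slot $n-2$, with noise independent of the history of relay 1. Changing that value of $V_1$ from zero to one cannot decrease $Q_1$ in slot $n$, and with positive probability it makes an otherwise empty queue nonempty. Hence $T_1$ and $T_2$ are positively correlated, and $\Pr(T_1=T_2=0)>1/4$. A user with $b_i(t)$ proportional to $(1-t_1)(1-t_2)$ does strictly better than in every extreme configuration.

### E. Queue Size Near the Saturation Limit

Immediate forwarding needs room for one packet per relay. The other endpoint has a cost, which the right side of (5) allows us to quantify.

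**Theorem 3.** *Consider two relays on a nondegenerate channel with $\nu\ne\mu^*$. There are constants $C_1,C_2>0$, depending only on the channel, such that the following hold.*

*(a) Every stationary system with attempt law $\mu_\lambda$ satisfies*
$$1+\operatorname{Var}Q_1+\operatorname{Var}Q_2\ \ge\ C_1\,\frac{1-\lambda}{\lambda}.$$

*(b) For every integer $B\ge1$, the rule $q_k(n)=\min(n/B,1)$ has a stationary distribution on $\{0,\dots,B\}^2$ for which*
$$\lambda\le C_2/B,\qquad \operatorname{Var}Q_1+\operatorname{Var}Q_2\le C_2B .$$

*Proof.* Below, $C$ denotes positive constants that depend only on the channel. The entries of $\mu_\lambda$ are bounded away from zero on $0\le\lambda\le1$. Also $\delta(\mu_\lambda)=(1-\lambda)\delta(\nu)$, with $\delta(\nu)\ne0$. We claim that
$$\lambda/C\le|L(\mu_\lambda)|\le C\lambda. \tag{20}$$
The upper bound holds because $L$ is Lipschitz on the segment and $L(\nu)=0$. For the lower bound, concavity gives $\Phi(\mu_\lambda)\ge2\min(\lambda,1-\lambda)\,\Phi(\mu_{1/2})$, where $\Phi(\mu_{1/2})>0$. Divide by $|\delta(\mu_\lambda)|$ and use (17). The case $\lambda=1$ follows by continuity.

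(a) Put $S=1+\operatorname{Var}Q_1+\operatorname{Var}Q_2$, which we may assume finite. Expanding $E[Q_1^+Q_2^+]=E[Q_1Q_2]$ by (1) gives
$$\delta(\mu_\lambda)=-E[W_1d_2(T)]-E[W_2d_1(T)].$$
Let $m_k(t)=E[W_k\mid T=t]$. Since $E[d_j(T)]=0$ and $|d_j|\le1$, each term on the right is at most $2\max|m_k(t)-m_k(v)|$ in absolute value. Here the maximum is over $k$ and over pairs $t,v$ that differ in one coordinate.

For such a pair, the Cauchy–Schwarz inequality gives
$$\big(m_k(t)-m_k(v)\big)^2\le\sum_w(w_k-EQ_k)^2\Big(\sqrt{f_t(w)}+\sqrt{f_v(w)}\Big)^2\ \sum_w\Big(\sqrt{f_t(w)}-\sqrt{f_v(w)}\Big)^2 .$$
The first sum is at most $CS$. The second is at most $D(f_t\|f_v)$, which is at most $C\Phi(\mu_\lambda)$ by (5) and nondegeneracy. Therefore
$$\delta(\mu_\lambda)^2\le CS\,\Phi(\mu_\lambda)=CS\,|\delta(\mu_\lambda)|\,|L(\mu_\lambda)|,$$
and (20) proves (a).

(b) The finite set $\{0,\dots,B\}^2$ is closed, so it carries a stationary distribution. Put $\zeta_k=\ell_k(Q-Bp)$ and $Z=\max_k|\zeta_k|$. Then
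$$\alpha_k(Q_k-Bp_k)=\frac{\zeta_k-c_k\zeta_j}{1-c_1c_2}.$$
By (18), the conditional mean increment of $\zeta_k$ is $-h_k(\zeta_k-c_k\zeta_j)/B$. The factor $h_k$ depends on $Q$, but lies in a fixed interval $[h_-,h_+]\subset(0,\infty)$.

For even $m\ge2$,
$$\sum_kh_k\,\zeta_k^{m-1}(\zeta_k-c_k\zeta_j)\ge\big(h_-(1-c)-h_+c^m\big)Z^m .$$
Indeed, an index with $|\zeta_k|=Z$ contributes at least $h_-(1-c)Z^m$. The other term can be negative only if its $|\zeta_k|$ is less than $cZ$, and it is then at least $-h_+c^mZ^m$.

Fix $m$ so large that the coefficient of $Z^m$ is positive. The increments of $\zeta_k$ are bounded, so by the binomial theorem the conditional mean increment of $\zeta_1^m+\zeta_2^m$ is at most
$$-\frac{Z^m}{CB}+C\,(Z^{m-2}+1).$$
This increment has mean zero in stationarity. By Hölder's inequality,
$$E[Z^m]\le CB\big(E[Z^m]^{1-2/m}+1\big).$$
Thus $E[Z^2]\le E[Z^m]^{2/m}\le CB$, which proves the variance bound.

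Finally, $T_1$ and $T_2$ are independent given $Q$, so
$$\big|\mu(00)\mu(11)-\mu(10)\mu(01)\big|=|\operatorname{Cov}(T_1,T_2)|=\frac{|\operatorname{Cov}(Q_1,Q_2)|}{B^2}\le\frac CB .$$
By Theorem 2, $\mu=\mu_\lambda$ for some $\lambda$. Hence $|L(\mu_\lambda)|\le C/B$, and (20) gives $\lambda\le C/B$. ∎

## IV. Numerical Results for Two Clusters

We evaluate Theorem 2 for a version of the clustered topology of [1] with capture at the destination and no direct links. A silent relay stores a packet from its own cluster with probability $a$, independently of everything else. A relay that transmits alone succeeds with probability $s$. If both transmit, each is the one decoded with probability $s'$, and they are never both decoded. The channel is nondegenerate for $a,s\in(0,1)$ and $s'\in(0,1/2]$.

At saturation, $p_1=p_2=p$ is the root in $(0,1)$ of
$$(s-s')p^2-(a+s)p+a=0,$$
and the aggregate throughput is $2a(1-p)$.

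Under immediate forwarding, the probabilities of zero, one and two transmitting relays are proportional to
$$m_0=\frac{s(1-a)}{a(2-a)},\qquad m_1=1,\qquad m_2=\frac{a^2m_0+a(1-s)}{2s'} .$$
The aggregate throughput is $(s+2s'm_2)/(m_0+1+m_2)$.

**Table I.** Aggregate throughput in packets per slot for $a=0.3$ and $s=0.9$.

| $s'$ | $p$ | Saturation limit | Immediate forwarding |
|---|---|---|---|
| 0.10 | 0.3170 | 0.4098 | 0.3540 |
| 0.25 | 0.2982 | 0.4211 | 0.4136 |
| 0.40 | 0.2835 | 0.4299 | 0.4317 |
| 0.45 | 0.2792 | 0.4325 | 0.4352 |

In each row, every stable rule has a throughput between the last two entries, and every intermediate value is attained. Either endpoint can be the better one. With weak capture, transmitting just above $p$ gains about 16% over immediate forwarding, at the cost described in Theorem 3. In the last two rows immediate forwarding is optimal, and all stable rules are within 1% of each other.

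## V. Conclusions

For half-duplex relays that serve saturated users over a memoryless channel, store at most one packet per slot, and react only to their own queues, the access rule cancels from an entropy balance. What remains is a finite-dimensional constraint on the law of the transmitting set. For two relays on a nondegenerate channel, this constraint and its equality case determine the achievable throughputs exactly. Finding the best throughput then takes one quadratic equation and one four-state Markov chain.

The results do not cover relays that store several packets in one slot, as can happen for $\gamma<1$. Nor do they cover unsaturated users, or storing decisions that compare queues, such as the "Smaller Queue Stores Packet" strategy of [1]. For three or more relays we have only the outer bounds of Corollary 2, and Remark 1 shows that an exact answer must include intermediate access probabilities.
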